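\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\oS}{\overline S}
\newcommand{\di}[1]{\langle #1\rangle}

\title{Learning a H\"older Function on the Cube\\ When the Number of Datasites Is Not a Perfect Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider H\"older functions on the $d$-dimensional cube with the $\ell_\infty$-metric, observed at $M$ freely chosen datasites with a common accuracy. For integration and for $L_p$-recovery, $p<\infty$, a volumetric lower bound on the worst-case error is known to be attained when $M$ is a $d$th power. This article determines asymptotically how much that bound can be raised for the other values of $M$. For fixed $d\ge2$ and $p$, the $p$th power of the minimal error follows the broken line joining its values at consecutive $d$th powers: its excess over the volumetric bound is asymptotically equal to the excess of the broken line. This holds uniformly in the accuracy and even when $M$ is adjacent to a $d$th power. It yields an explicit second-order term that oscillates with the fractional part of $M^{1/d}$. The proof rests on a stability estimate for nearly tiling families of cubes. The behavior is shown to be different when $d$ grows and $M^{1/d}$ converges to a noninteger.
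\end{abstract}

\noindent{\it Key words and phrases:} H\"older functions, optimal recovery, optimal cubature, quantization, cube tilings.

\noindent{\it AMS classification:} 41A44, 41A55, 52C17, 65D15.

\section{Introduction}

What is one more point evaluation worth when it does not fit into a regular grid? To make the question precise, let $d\ge2$ and equip $\cX=[-1,1]^d$ with the $\ell_\infty$-norm $\|\cdot\|$ and the uniform probability measure $\mu$. For some $\alpha\in(0,1]$, an unknown function $f:\cX\to\bR$ satisfies $|f(x)-f(x')|\le\|x-x'\|^\alpha$ for all $x,x'\in\cX$. It is observed through
$$
y_m=f(x^{(m)})+e_m,\qquad |e_m|\le\eps,\qquad m=1,\ldots,M,
$$
where $\eps\ge0$. Set
$$
\rho(x):=\min_m\|x-x^{(m)}\|\qquad\text{and}\qquad u:=\eps+\rho^\alpha .
$$
Predicting $f(x)$ by the datum at a nearest site errs by at most $u(x)$, while the admissible functions $u$ and $-u$ can both produce zero data. The minimal worst-case error is therefore $\|u\|_{L_p(\mu)}$ for the recovery of $f$ in $L_p(\mu)$, and it is $\|u\|_{L_1(\mu)}$ for the estimation of $\int f\,d\mu$, see \cite[Theorem 3]{Fou}. For $p\in[1,\infty)$, the object of study is
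$$
E(M):=\min_{x^{(1)},\ldots,x^{(M)}\in\cX}\|u\|_{L_p(\mu)}^p .
$$
With $\omega(r):=(\eps+r^\alpha)^p$, one has
\begin{equation}\label{Layer}
\|u\|_{L_p(\mu)}^p=\eps^p+\int_0^\infty\mu\{\rho>r\}\,\omega'(r)\,dr .
\end{equation}
Since a ball of radius $r$ has measure at most $r^d$, it follows that
\begin{equation}\label{Vol}
E(M)\ge S(M):=\eps^p+\int_0^\infty(1-Mr^d)_+\,\omega'(r)\,dr ,
\end{equation}
and regular grids give equality when $M$ is a $d$th power. Up to a change of variable, this is Theorem~7 of Foucart \cite{Fou}. For integration from exact data, it goes back to Maung Zho Newn and Sharygin (see \cite[Theorem 2]{Nov}) and to Sukharev \cite{Suk79}.

Between two $d$th powers, the analogous question for the maximum of $f$ has a simple answer. The minimal error for given datasites is then $\eps+\frac12\max\rho^\alpha$ by \cite[Theorem 4]{Fou}. The least value of $\max\rho$ is $1/N$ throughout the range $N^d\le M<(N+1)^d$, see \cite{Suk71}, so the extra datasites are useless. For finite $p$, the theories of cubature and quantization provide the leading term as $M\to\infty$, see \cite{Bab,GL,Gru}. That term already agrees with \eqref{Vol}, and the size of $E(M)-S(M)$ does not seem to have been determined.

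The answer involves the function $\oS$ that agrees with $S$ at the $d$th powers and is affine between consecutive ones. As $S$ is strictly convex, $\oS>S$ away from the $d$th powers. Section \ref{SecUp} shows by an elementary construction that $E\le\oS$. Section \ref{SecLow} contains the main contribution, which is a matching lower bound (Theorem \ref{ThmMain}). Together they say that, whenever $M$ is not a $d$th power,
$$
1-\frac{C_{d,p}}{M^{1/(13d)}}\le\frac{E(M)-S(M)}{\oS(M)-S(M)}\le1 .
$$
For example, with $\theta$ denoting the fractional part of $M^{1/d}$, the minimal error for the integration of Lipschitz functions in a fixed dimension is
$$
\eps+\frac{d}{d+1}M^{-1/d}+\frac d2\,\theta(1-\theta)\,M^{-3/d}\Big(1+O\big(M^{-1/(13d)}\big)\Big).
$$
Section \ref{SecDim} adds two complements. Equality in \eqref{Vol} occurs only at $d$th powers, and the constant $C_{d,p}$ cannot be made independent of $d$.

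The lower bound comes from a geometric statement (Theorem \ref{ThmCubes}) about $n^d+k$ unit cubes that nearly tile a cube of side $n$. It borrows two classical devices from the study of exact tilings: following the cubes along coordinate lines, as in Keller's work \cite{Kel}, and counting the points of a lattice coset. Both appear, for instance, in Frankl and Pach's stability theorem \cite{FP} on exact decompositions into cubes of nearly equal sizes. Stability for lattice arrangements of cubes is studied in \cite{Fri}. Here the arrangement is arbitrary, and the cost of each surplus or missing cube is needed with its sharp constant.

\section{An Upper Estimate}\label{SecUp}

This section uses partitions of $\cX$ into boxes whose sides have length $2/N$ or $2/(N+1)$. The resulting datasites do not depend on $\eps$, $\alpha$, or $p$.

\begin{thm}\label{ThmUp}
For all $M\ge1$, $\eps\ge0$, $\alpha\in(0,1]$, and $p\in[1,\infty)$, one has $E(M)\le\oS(M)$.
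\end{thm}

\begin{proof}
Let $N=\lfloor M^{1/d}\rfloor$ and $M_j=(N+1)^jN^{d-j}$, and pick $j\in\{0,\ldots,d-1\}$ with $M_j\le M\le M_{j+1}$. Divide the range of each of the first $j$ coordinates into $N+1$ equal parts, and that of each of the last $d-j-1$ coordinates into $N$ equal parts. This splits $\cX$ into $M_{j+1}-M_j$ congruent columns. Cut $M-M_j$ of them into $N+1$ equal boxes and the others into $N$ equal boxes, along the remaining coordinate. The datasites are the centers of these $M$ boxes.

Let $F_M(r)$ be the measure of the points at distance more than $r$ from the center of their own box, so that $\mu\{\rho>r\}\le F_M(r)$. Write $M=(1-t)N^d+t(N+1)^d$. By \eqref{Layer} and \eqref{Vol}, it suffices to show that
$$
F_M(r)\le(1-t)(1-N^dr^d)_++t\,(1-(N+1)^dr^d)_+ .
$$
Both sides equal $1-Mr^d$ if $r\le1/(N+1)$, and both vanish if $r\ge1/N$. For the remaining $r$, both sides are affine in $M\in[M_j,M_{j+1}]$, so only the values $M=M_i$, $0\le i\le d$, need to be checked. With $w=(Nr)^d$ and $w_0=(N/(N+1))^d$, the inequality then reads
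$$
1-w^{(d-i)/d}\le\frac{1-w_0^{(d-i)/d}}{1-w_0}\,(1-w),\qquad w_0\le w\le1 .
$$
It holds because the left-hand side is convex in $w$ and the right-hand side is its chord.
\end{proof}

\section{The Matching Lower Estimate}\label{SecLow}

In this section, one shows that no choice of datasites can remove more than a vanishing fraction of the gap $\oS-S$.

\begin{thm}\label{ThmMain}
For $d\ge2$ and $p\in[1,\infty)$, there is a constant $C_{d,p}$ such that, for all $M\ge1$, $\eps\ge0$, and $\alpha\in(0,1]$,
\begin{equation}\label{Main}
E(M)\ge\oS(M)-C_{d,p}\,M^{-1/(13d)}\big(\oS(M)-S(M)\big).
\end{equation}
Consequently, with $\theta=M^{1/d}-\lfloor M^{1/d}\rfloor$ and an implied constant depending only on $d$ and $p$,
\begin{equation}\label{Expansion}
E(M)=S(M)+\frac d2\,\theta(1-\theta)\,\omega'(M^{-1/d})\,M^{-3/d}\Big(1+O\big(M^{-1/(13d)}\big)\Big).
\end{equation}
\end{thm}

\subsection{Reduction to a statement about cubes}

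Let $n\ge1$ and $M=n^d+k\ge1$ be integers, where $k$ may have either sign. Set $\Omega=[0,n)^d$ and take points $z_1,\ldots,z_M\in[0,n]^d$. For $s>0$, define
$$
Q_m(s):=z_m+[-s/2,s/2)^d,\qquad H_s:=\one_\Omega-\sum_{m=1}^M\one_{Q_m(s)} .
$$
Writing $h_\pm=\max\{\pm h,0\}$, put
$$
V(s):=\begin{cases}\int_{\bR^d}(H_s)_-&\text{if }s<1,\\[1mm] \int_{\bR^d}(H_s)_+&\text{if }s\ge1,\end{cases}
\qquad\qquad \cV:=\int_{1/2}^{3/2}V(s)\,ds .
$$
For $s<1$, $V(s)$ is the volume wasted in overlaps or outside $\Omega$, and it is nondecreasing. For $s\ge1$, it is the volume left uncovered, and it is nonincreasing. The next theorem says that, if $\cV$ is of order at most $|k|/n$, then resizing the cubes cannot remove the defect $|k|$ faster than at a definite linear rate.

\begin{thm}\label{ThmCubes}
There is a constant $C_d$ such that, for every configuration as above, every $a\in(0,1)$, and both choices of signs,
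\begin{equation}\label{Cubes}
V\Big(1\mp\frac an\Big)\ge\pm(1-a)\,k-C_d\,n^{-1/13}\big(|k|+n\cV\big).
\end{equation}
\end{thm}

Its proof occupies the next two subsections. The main theorem is deduced from it first.

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Implied constants in this proof depend only on $d$ and $p$. Regarding $S$ as a function of a real variable, direct differentiation gives
\begin{equation}\label{Deriv}
S'(\xi)=-\int_0^{\xi^{-1/d}}r^d\omega'(r)\,dr,\qquad
S''(\xi)=\frac{\omega'(\xi^{-1/d})}{d\,\xi^{2+1/d}},\qquad
\Big|\frac{r\omega''(r)}{\omega'(r)}\Big|\le p .
\end{equation}
The last bound shows that $\omega'(sr)/\omega'(r)$ lies between $s^{-p}$ and $s^p$.

At $d$th powers there is nothing to prove, so let $N^d<M<(N+1)^d$. The error formula for linear interpolation provides $\xi\in(N^d,(N+1)^d)$ with
\begin{equation}\label{Gap}
\oS(M)-S(M)=\tfrac12S''(\xi)\,(M-N^d)\big((N+1)^d-M\big).
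\end{equation}
By \eqref{Deriv}, this equals $\frac d2\theta(1-\theta)\omega'(M^{-1/d})M^{-3/d}(1+O(1/N))$. Hence \eqref{Expansion} follows from \eqref{Main} and Theorem \ref{ThmUp}. Since $E\ge S$, it suffices to prove \eqref{Main} for large $N$.

Choose $n\in\{N,N+1\}$ so that $n^d$ is nearest to $M$. Set $k=M-n^d$ and $\Lambda=\omega'(1/n)\,n^{-d-2}$. Then $|k|\le\Delta/2$, where $\Delta=(N+1)^d-N^d=dn^{d-1}(1+O(1/n))$, so \eqref{Gap} gives
\begin{equation}\label{GapLow}
|k|\Lambda=O\big(\oS(M)-S(M)\big).
\end{equation}
The tangent to $S$ at $n^d$ is $S_n(\xi)=\eps^p+\int_0^{1/n}(1-\xi r^d)\omega'(r)\,dr$. On $[N^d,(N+1)^d]$, the function $\oS-S_n$ is affine and vanishes at $n^d$. At the other endpoint, it equals $\frac12S''(\xi')\Delta^2$ for some $\xi'$ in this interval. Therefore
\begin{equation}\label{Tangent}
\oS(M)-S_n(M)=\tfrac12S''(\xi')\Delta|k|=\tfrac12|k|\Lambda\,\big(1+O(1/n)\big).
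\end{equation}

Take optimal datasites and send them to points $z_m\in[0,n]^d$ by $x\mapsto\frac n2(x+(1,\ldots,1))$. Balls of radius $r$ become cubes of side $nr$, so $\mu\{\rho>r\}=n^{-d}\int(H_{nr})_+$. For $s<1$, one has $\int(H_s)_+=n^d-Ms^d+V(s)$. Thus \eqref{Layer} becomes
\begin{equation}\label{Energy}
E(M)-S_n(M)=n^{-d-1}\int_0^\infty V(s)\,\omega'(s/n)\,ds .
\end{equation}
By Theorem \ref{ThmUp} and \eqref{Tangent}, this is $O(|k|\Lambda)$, which forces $n\cV=O(|k|)$. Now keep in \eqref{Energy} only the values $s=1-\operatorname{sgn}(k)\,a/n$ with $a\in(0,1)$. Theorem \ref{ThmCubes} yields
$$
E(M)-S_n(M)\ge\big(1-O(1/n)\big)\Lambda\int_0^1|k|\big(1-a-O(n^{-1/13})\big)\,da
=\tfrac12|k|\Lambda\,\big(1-O(n^{-1/13})\big).
$$
Subtracting this from \eqref{Tangent} and using \eqref{GapLow} proves \eqref{Main}.
\end{proof}

\subsection{Counting the displaced cubes}

Until the end of Section \ref{SecLow}, the constants implied by $\lesssim$ and $O(\cdot)$ depend only on $d$. Distances refer to the $\ell_\infty$-norm, $|\cdot|$ also denotes Lebesgue measure, and $\di t$ is the distance from $t\in\bR$ to $\bZ$. One writes $H=H_1$ and $Q_m=Q_m(1)=b_m+[0,1)^d$.

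Two reductions are available. First, $n$ may be assumed large in terms of $d$, since otherwise a large $C_d$ makes the right-hand side of \eqref{Cubes} nonpositive. Second, the points $z_m$ may be assumed $1/4$-separated. Indeed, keep a maximal $1/4$-separated subfamily and suppose that $q$ points are discarded. At side $3/4$, each discarded cube shares a volume at least $2^{-d}$ with a kept cube. Hence $2^{-d}q\le V(3/4)\le4\cV$. Discarding therefore changes $k$, $\cV$, and each $V(s)$ with $s\le2$ by $O(\cV)$, which is absorbed in \eqref{Cubes}. From now on, a set of diameter $O(1)$ meets $O(1)$ of the cubes $Q_m(3)$. In particular, $|H|\lesssim1$.

For $0<\sigma\le1/2$, let $\Sigma_j(\sigma)$ be the set of points within distance $\sigma$ of a facet of some $Q_m$ normal to the $j$th axis. It is a union of \emph{slabs}, two per cube, of thickness $2\sigma$ and with other sides at most $2$. If a box centered at $z_m$ has all its sides in $[1-\sigma,1+\sigma]$, then changing its $j$th side within this range alters its indicator only on $\Sigma_j(\sigma)$. Consequently, the function $T_\sigma:=(H_{1+\sigma})_++(H_{1-\sigma})_-$, which is nonincreasing in $\sigma$, satisfies
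\begin{equation}\label{Thick}
|H|=T_\sigma\ \text{ outside }\bigcup_j\Sigma_j(\sigma),\qquad
\int_0^{1/2}\!\!\int_{\bR^d}T_\sigma\,dx\,d\sigma=\cV,\qquad
\int_{\bR^d}T_\sigma\le\frac{\cV}{\sigma}.
\end{equation}

On a line parallel to the $j$th axis, $H$ restricts to a function of the form
$$
h=1-\sum_{l\in\bZ}\one_{[c_l,c_l+1)},\qquad \cdots\le c_l\le c_{l+1}\le\cdots .
$$
The $c_l$ consist of the numbers $b_{m,j}$ for the cubes meeting the line, together with the integers that index the unit intervals of the line lying outside $\Omega$. Let $I_l$ be the half-open interval with endpoints $c_l+1$ and $c_{l+1}$, which is a gap or an overlap. A point in none of the intervals $[c_l,c_l+1)$ lies in exactly one gap, and a point in $i\ge1$ of them lies in exactly $i-1$ overlaps. Hence $|h|=\sum_l\one_{I_l}$. Since $\di{c_{l+1}-c_l}\le\min\{|I_l|,1\}$, one obtains
\begin{align}
\label{LineA}\di{c_{l'}-c_l}&\le\int_{c_l}^{c_{l'}+1}|h|&&\text{for }l\le l',\\
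\label{LineB}\di{c_{l+1}-c_l}&\le\int_{c-1}^{c+2}|h|&&\text{for }c\in\{c_l,c_{l+1}\}.
\end{align}
These observations lead to a Poincar\'e-type inequality.

\begin{lem}\label{LemPoincare}
For each $j$, one has $\sum_m\di{b_{m,j}}^2\lesssim n^2\cV$.
\end{lem}

\begin{proof}
Set $w_m=\int_{Q_m(3)}|H|$. By separation and \eqref{Thick}, there is a constant $A=A(d)$ such that $w_m\le A/2$ and
$$
w_m-A\sigma\le\int_{Q_m(3)}T_\sigma\qquad\text{for }0<\sigma\le1/2 .
$$
Integrating over $0<\sigma<w_m/A$ and summing over $m$ gives $\sum_mw_m^2\lesssim\cV$.

On a line parallel to the $j$th axis, only $O(n)$ of the $\di{c_l}$ are nonzero. By telescoping and \eqref{LineB},
$$
\sum_l\di{c_l}^2\lesssim n\max_l\di{c_l}^2
\le n\sum_l\big(\di{c_l}+\di{c_{l+1}}\big)\di{c_{l+1}-c_l}
\le2n\sum_l\di{c_l}\int_{c_l-1}^{c_l+2}|h| .
$$
The lines meeting a given $Q_m$ form a set of measure one. Integration over all lines thus yields $\sum_m\di{b_{m,j}}^2\lesssim n\sum_m\di{b_{m,j}}w_m$, and the Cauchy--Schwarz inequality completes the proof.
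\end{proof}

The parameters are now fixed as
$$
\beta=n^{-1/13},\qquad\gamma=n^{-12/13},\qquad R=\lfloor n^{4/13}\rfloor,\qquad\delta=n^{12/13}\cV .
$$
Note that $2/n\le2\gamma\le\beta\le1/4$ and that $R^2\gamma$ is as small as desired. Abbreviate $\Sigma_j=\Sigma_j(\gamma)$ and $T=T_\gamma$, and let $P=\{t\in\bR:\di t\ge\beta\}$.

Call $Q_m$ \emph{displaced} if $\di{b_{m,j}}\ge\beta/2$ for some $j$. Only the slabs of displaced cubes can meet $P^d$. By Lemma \ref{LemPoincare}, the number $D$ of displaced cubes is $O(n^2\cV/\beta^2)$. Together with \eqref{Thick}, this gives
\begin{equation}\label{Errors}
\int_{\bR^d}T\le\delta,\qquad
D\Big(\frac\gamma R+R^2\gamma^2\Big)\lesssim\delta,\qquad
|\Sigma_i\cap\Sigma_j\cap P^d|\lesssim D\gamma^2\lesssim\delta\quad(i\ne j).
\end{equation}
Working inside $P^d$ makes the errors proportional to $\cV$ rather than to the total number of cubes. This is what allows $|k|$ to be as small as one.

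\subsection{Decoupling the coordinate directions}

The next lemma is the main step. It says that the gaps and overlaps that are thin in one direction, counted with their signs, are nearly equidistributed modulo one in any other direction.

\begin{lem}\label{LemKey}
Let $\varphi:\bR\to[-1,1]$ be measurable, vanish outside $P$, and satisfy
$$
\int_l^{l+1}\varphi=0\qquad\text{and}\qquad\int_l^{l+1}|\varphi(t+1)-\varphi(t)|\,dt\le\frac2n\qquad\text{for all }l\in\bZ .
$$
Then, for $i\ne j$,
$$
\Big|\int_{\Sigma_i\cap P^d}H(x)\,\varphi(x_j)\,dx\Big|\lesssim\delta .
$$
\end{lem}

\begin{proof}
Take $j=1$ and $i=2$, and write $x=(x_1,x_2,x')$, where $x'$ is absent if $d=2$.

\emph{Step 1: localization.} Tile $\bR^d$ by the plates $B=c+[0,R)^2\times[0,1)^{d-2}$, where $c$ runs through one of the $R^2$ cosets of $(R\bZ)^2\times\bZ^{d-2}$ in $\bZ^d$. Let $B^+$ be $B$ extended by one unit at both ends of the second coordinate. Let $D_B$ count the displaced cubes within distance $1$ of $B$, and let $\kappa_B$ count those meeting the \emph{corner set} $c+\{0,R\}^2\times[0,1)^{d-2}$. Then $\sum_BD_B\lesssim D$ and $\kappa_B\lesssim1$.

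The projection of $Q_m$ on the first two coordinates contains exactly one integer point. Thus $Q_m$ meets corner sets for only one coset, and then for $O(1)$ plates. One can therefore choose the coset so that $\sum_B\kappa_B\lesssim D/R^2$. In view of \eqref{Errors}, it suffices to prove for each plate that
\begin{equation}\label{Plate}
\Big|\int_{B\cap\Sigma_2\cap P^d}H(x)\,\varphi(x_1)\,dx\Big|\lesssim\kappa_BR\gamma+D_BR^2\gamma^2+\int_{B^+}T .
\end{equation}
Translate so that $c=0$. The set $\Omega$ remains a union of unit lattice cells.

\emph{Step 2: reduction to two interlaced families of segments.} The set $B\cap\Sigma_2\cap P^d$ is covered by $2D_B$ slabs of thickness $2\gamma$. Hence, replacing $\varphi(x_1)$ by $\varphi(x_1-\lfloor x_1\rfloor)$ changes the integral in \eqref{Plate} by $O(D_B\gamma R/n)$, which is admissible. For $t\in[\beta,1-\beta]$ and $x'\in[\beta,1-\beta]^{d-2}$, set
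$$
G(t,x')=\sum_{l=0}^{R-1}\int_0^R\big(H\one_{\Sigma_2\cap P^d}\big)(t+l,y,x')\,dy .
$$
The same covering shows that $|G|\lesssim D_B\gamma$. The modified integral is $\iint\varphi(t)G(t,x')\,dt\,dx'$. Since $\varphi$ has mean zero on $[\beta,1-\beta]$, its absolute value is at most
\begin{equation}\label{Triple}
2\iiint|G(t,x')-G(t',x')|\,dt\,dt'\,dx',
\end{equation}
where every scalar variable ranges over $[\beta,1-\beta]$.

By symmetry, assume that $t<t'$. Consider the \emph{comb}
$$
K=\{t+l,\ t'+l:\ 0\le l<R\}\times[-1,R+1)\times\{x'\},
$$
which consists of $2R$ parallel segments. It can meet a set $\Sigma_q$ with $q\ne2$ only if $t$, $t'$, or an entry of $x'$ is within $\gamma$, modulo one, of the corresponding coordinate of $b_m$ for one of the $O(R^2)$ cubes near $B^+$. Such parameters $(t,t',x')$ have measure $O(R^2\gamma)$ and contribute $O(D_BR^2\gamma^2)$ to \eqref{Triple}.

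Fix any other parameters, and let $\tau$ be the integral of $T$ over $K$ with respect to length. Define
$$
g(y)=\sum_{l=0}^{R-1}\big(H(t+l,y,x')-H(t'+l,y,x')\big),\qquad
\bar g(y)=\sum_{l=0}^{R-1}g(y+l)\quad(0\le y<1).
$$
Both functions are integer-valued. As $|H|=T$ on $K\setminus\Sigma_2$ and $P$ is $1$-periodic, one has
$$
|G(t,x')-G(t',x')|\le\int_0^1|\bar g|+\tau .
$$
The integral of $\tau$ over the parameters is at most $2\int_{B^+}T$. Thus \eqref{Plate} will follow from
\begin{equation}\label{Comb}
\int_0^1|\bar g|\lesssim\kappa_BR\gamma+\tau .
\end{equation}

\emph{Step 3: the oscillation of $\bar g$ is at most $\kappa_B$.} The term $\one_\Omega$ cancels in $g$. An interval $[b,b+1)$ contains one of the points $t,\ldots,t+R-1$ if $b\in(t-1,t+R-1]$, and none otherwise. The same holds for $t'$. Therefore
\begin{equation}\label{Telescope}
g=\sum_{m\in\mathcal R}\one_{[b_{m,2},b_{m,2}+1)}-\sum_{m\in\mathcal L}\one_{[b_{m,2},b_{m,2}+1)},
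\end{equation}
where $\mathcal L$ and $\mathcal R$ index the cubes that meet the plane $\bR^2\times\{x'\}$ and satisfy, respectively,
$$
b_{m,1}\in(t-1,t'-1]\qquad\text{and}\qquad b_{m,1}\in(t+R-1,t'+R-1].
$$
All these cubes are displaced. The interval $[b_{m,1},b_{m,1}+1)$ contains $0$ and $t$ if $m\in\mathcal L$, and it contains $t'+R-1$ and $R$ if $m\in\mathcal R$.

Likewise, the function $y\mapsto\sum_{l=0}^{R-1}\one_{[b,b+1)}(y+l)$ takes values in $\{0,1\}$. It is constant on $[0,1)$ unless $b\in(-1,0)\cup(R-1,R)$. So a cube in \eqref{Telescope} contributes a constant to $\bar g$ unless it meets the corner set. This shows that
\begin{equation}\label{Osc}
\max\bar g-\min\bar g\le\kappa_B .
\end{equation}

\emph{Step 4: the support of $\bar g$ is small.} A unit subsegment of $K$ meets $\Sigma_2$ in length $O(\gamma)$. Hence there is a number $\eta\lesssim R\gamma+\tau$ that bounds the integral of $|H|$ over each segment of $K$, and that also bounds $\int_l^{l+1}|g|$ for each integer $0\le l<R$.

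The cubes in \eqref{Telescope} that matter on $[0,R)$ have $b_{m,2}\in(-1,R)$. They meet the first segment of $K$ if $m\in\mathcal L$ and the last one if $m\in\mathcal R$. By \eqref{LineA}, their coordinates $b_{m,2}$ lie, modulo one, in two closed arcs of length at most $2\eta$. Removing these arcs from $[0,1)$ leaves at most three intervals. On each of them, all the functions $g(\cdot+l)$ with $0\le l<R$ are constant. If $\bar g\ne0$ on such an interval, then some $g(\cdot+l)$ is a nonzero integer throughout it, so its length is at most $\eta$. It follows that
$$
|\{\bar g\ne0\}|\le7\eta .
$$
If $7\eta<1$, then $\bar g$ vanishes somewhere, and \eqref{Osc} gives $\int_0^1|\bar g|\le7\eta\kappa_B\lesssim\kappa_BR\gamma+\tau$. If $7\eta\ge1$, then $\tau\gtrsim1$ because $R\gamma$ is small, and so $\int_0^1|\bar g|\le\int_K|H|\lesssim R^2\gamma+\tau\lesssim\tau$. Either way, \eqref{Comb} holds.
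\end{proof}

It remains to resize the cubes in one direction at a time and to compare the resulting counting identities.

\begin{proof}[Proof of Theorem \ref{ThmCubes}]
Write $a'=\mp a$ and $s=1+a'/n$. One may assume that $a<1-4\beta$, since \eqref{Cubes} is otherwise immediate. The interval
$$
J=[2\beta,1-2\beta]\cap[2\beta-a',1-2\beta-a']
$$
has length $1-a-4\beta$. For $-2\le l\le n+1$, the translate $J+ls=l+J+la'/n$ is contained in $l+[\beta,1-\beta]$. Thus $J+s\bZ$ meets $[l,l+1)$ exactly in $J+ls$ for $-1\le l\le n$. Introduce the $[0,1]$-valued weights
$$
\Psi_0=\frac{|J|}{1-2\beta}\one_{P^d},\qquad
\Psi_j(x)=\one_{J+s\bZ}(x_j)\prod_{i\ne j}\one_P(x_i)\quad(1\le j\le d).
$$
All integrands below vanish outside $[-1,n+1)^d$. In that cube, the weights vanish outside $P^d$, and
$$
\Psi_j(x)-\Psi_0(x)=\varphi(x_j)\one_{P^d}(x),\qquad
\varphi:=\one_{J+s\bZ}-\frac{|J|}{1-2\beta}\one_P\quad\text{on }[-1,n+1).
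$$
Extend $\varphi$ to $\bR$ by repeating its first unit piece to the left and its last unit piece to the right. It then satisfies the hypotheses of Lemma \ref{LemKey}.

Let $H^{(j)}$ be defined like $H$, but with boxes centered at the $z_m$ whose $j$th side is $s$ and whose other sides are $1$. Each such box is a period cell of $\Psi_j$, and each $Q_m$ is a period cell of $\Psi_0$. Every weight has integral $v:=|J|(1-2\beta)^{d-1}$ over its period cell and integral $n^dv$ over $\Omega$. Hence
\begin{equation}\label{Count}
\int H\Psi_0=-kv\qquad\text{and}\qquad\int H^{(j)}\Psi_j=-kv .
\end{equation}

Consider the disjoint sets $\Sigma_j^*=\Sigma_j\setminus\bigcup_{i\ne j}\Sigma_i$. Since $|s-1|\le\gamma$, one has $H^{(j)}=H$ outside $\Sigma_j$ and $H^{(j)}=H_s$ on $\Sigma_j^*$. By \eqref{Thick} and \eqref{Errors}, the complement of $\bigcup_i\Sigma_i^*$ contributes $O(\delta)$ to each integral in \eqref{Count}. With $A_i:=\int_{\Sigma_i^*}H\Psi_0$, the first identity therefore reads
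$$
-kv=\sum_iA_i+O(\delta).
$$
By Lemma \ref{LemKey} and the last estimate in \eqref{Errors}, the second one reads
$$
-kv=\int_{\Sigma_j^*}H_s\Psi_j+\sum_{i\ne j}\int_{\Sigma_i^*}H\Psi_j+O(\delta)
=\int_{\Sigma_j^*}H_s\Psi_j+\sum_{i\ne j}A_i+O(\delta).
$$
Subtraction gives $\int_{\Sigma_j^*}H_s\Psi_j=A_j+O(\delta)$. Summing over $j$, one arrives at
$$
\int H_s\Psi=-kv+O(\delta),\qquad\text{where }\Psi:=\sum_j\one_{\Sigma_j^*}\Psi_j\ \text{ takes values in }[0,1].
$$
It follows that $\int(H_s)_-\ge kv-O(\delta)$ and $\int(H_s)_+\ge-kv-O(\delta)$. Use the first bound when $s<1$ and the second when $s>1$. As $v=1-a+O(\beta)$, this is \eqref{Cubes}.
\end{proof}

\section{The Role of the Dimension}\label{SecDim}

Theorem \ref{ThmMain} is informative only when $M^{1/d}$ is large in terms of $d$ and $p$. This section gives a simpler estimate that holds for all $d$ and $M$. Its proof combines coset counting with Shannon's random coding. The resulting high-dimensional limit is a rate-distortion statement of a classical kind, compare \cite{PR}. It is included to mark the scope of Theorem \ref{ThmMain}.

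\begin{prop}\label{PropDim}
For an integer $N\ge1$ and $\lambda\in(0,1)$, set $r_\lambda=(1-\lambda)/N+\lambda/(N+1)$. Let $Y$ be a product of $d$ independent random variables, each equal to $N+1$ with probability $\lambda$ and to $N$ otherwise. Then
$$
\bE\,(1-M/Y)_+\le\inf_{x^{(1)},\ldots,x^{(M)}\in\cX}\mu\{\rho>r_\lambda\}\le\bE\,e^{-M/Y}.
$$
\end{prop}

\begin{proof}
Up to null sets, rescale $\cX$ to $[0,1)^d$, so that the balls become half-open cubes of side $r=r_\lambda$. Put $a=1-Nr=\lambda/(N+1)$. For $t\in[0,1)$, let $\nu(t)$ be the number of points of $t+r\bZ$ in $[0,1)$. It equals $N+1$ on the intervals $[lr,lr+a)$, $0\le l\le N$, whose total length is $\lambda$, and it equals $N$ elsewhere. Thus $Y$ can be realized as $Y(x)=\prod_j\nu(x_j)$, the number of points of $x+r\bZ^d$ in $[0,1)^d$.

Each cube contains exactly one point of each coset of $r\bZ^d$. So a proportion at least $(1-M/Y(x))_+$ of these $Y(x)$ points is uncovered, and integration gives the lower bound.

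For the upper bound, draw a random subinterval of $[0,1)$ as follows. For $0\le l<N$, it is $[lr,(l+1)r)$ with probability $\frac{N-l}{N(N+1)}$ and $[lr+a,(l+1)r+a)$ with probability $\frac{l+1}{N(N+1)}$. It contains a given $t$ with probability $1/\nu(t)$. A product of $d$ independent such intervals contains $x$ with probability $1/Y(x)$. Hence $M$ independent such cubes leave an expected volume $\bE(1-1/Y)^M\le\bE\,e^{-M/Y}$ uncovered.
\end{proof}

Three comments complete the picture.
\begin{itemize}
\item \emph{Equality in \eqref{Vol} holds only at $d$th powers.} If $N^d<M<(N+1)^d$, then $1-M/Y$ takes both signs and has mean $1-Mr_\lambda^d$. Hence any datasites satisfy $\mu\{\rho>r\}>(1-Mr^d)_+$ for all $r\in(1/(N+1),1/N)$, and so $E(M)>S(M)$.

\item \emph{The constant in Theorem \ref{ThmMain} must depend on $d$.} Fix $\eps$, $\alpha$, $p$, $N$, and $\lambda\in(0,1)$, and let $d\to\infty$ with $M^{1/d}\to L:=N^{1-\lambda}(N+1)^\lambda$. Apply Proposition \ref{PropDim} with another parameter $\lambda'$. By the law of large numbers for $\log Y$, both of its bounds tend to $1$ if $\lambda'>\lambda$ and to $0$ if $\lambda'<\lambda$. Since $\rho\le2$, this gives the first of the limits
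$$
E(M)\to\omega(r_\lambda),\qquad S(M)\to\omega(1/L),\qquad\oS(M)\to\omega(1/N).
$$
The other two follow from \eqref{Vol} and $(M-N^d)/((N+1)^d-N^d)\to0$. For large $N$, one has $r_\lambda-1/L=O(N^{-3})$ and $1/N-1/L\sim\lambda N^{-2}$. So the limit of $(E-S)/(\oS-S)$ is $O(1/N)$, whereas a dimension-free version of \eqref{Main} would make it close to one.

\item \emph{Some questions remain.} The exponent $1/13$ comes from balancing the parameters $\beta$, $\gamma$, and $R$, and it is not claimed to be optimal. The exact value of $E(M)$ away from the $d$th powers is not determined here, nor is the transition between the two regimes when $d$ and $M^{1/d}$ grow together.
\end{itemize}

\end{document}
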